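# On the branching factor of sampled scenario trees for inventory planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many branches per node a sampled scenario tree needs in the single item, linear cost inventory model of Huang and Ahmed, with arbitrarily dependent data. We bound the gap between the expected optimal value on a sampled tree and the expected cost of re-sampling and re-solving in every period. The true optimum lies between the two. For the formulation in which deterministic holding costs are absorbed into unit costs that vary by at most a factor $\rho$, the relative gap with $B\ge2$ branches is at most $\sqrt{\rho/(B-1)}$, whatever the number of stages $T$. If the unit costs also rise by at most a factor $\lambda\in[2,\rho/2]$ per stage, the worst-case number of branches needed for a small relative gap $\varepsilon$ is $\Theta(\lambda\varepsilon^{-2}\log(1+\min\{T,\log\rho/\log\lambda\}))$. We also give an additive bound for random holding costs, under bounds on stock and storage cost, and a tight bound for the sampled value of multi-resource capacity planning problems.

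## 1 Introduction

The subject of this paper is the sampling error in the inventory planning problem

$$\begin{array}{lll}\min & \mathbb E\sum_{t=1}^T(\alpha_tx_t+\beta_tI_t)\\ \text{s.t.} & I_{t-1}+x_t=I_t+\delta_t,\quad x_t,I_t\ge0 & t=1,\dots,T\\ & I_0=0,\end{array}\tag{1}$$

where production $x_t$ and inventory $I_t$ are chosen after the unit cost $\alpha_t$, holding cost $\beta_t$ and demand $\delta_t$ are observed. Huang and Ahmed [4] allow any dependence among these data and solve (1) in $\mathcal O(N^2)$ time on a scenario tree with $N$ nodes. Their complexity analysis and experiments use complete trees with $T$ stages and $B$ branches per node. When such a tree is sampled from a larger model, how must $B$ grow with $T$ for its solution to remain useful?

Conditional sampling gives a consistent statistical lower bound for multi-stage programs [11]. The general sample size estimates [12] divide the error tolerance among the stages, so that $B$ grows polynomially with $T$. Reaiche [10] shows that such growth is unavoidable for some problems. Swamy and Shmoys [14] give polynomial bounds for covering problems with a fixed number of stages. Kearns et al. [5] analyze re-sampling in every period, with $B$ polynomial in the effective horizon. Inventory-specific guarantees assume independent demands [7, 9], or concern policy classes such as base-stock levels fixed in advance, for which Xie et al. [15] obtain horizon-free bounds. Other simulation schemes have cost polynomial in $T$ for Markov data of fixed dimension [8], and for optimal stopping at fixed accuracy [3].

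We show that for (1), with holding costs absorbed into unit costs of bounded range, $B$ need not grow with $T$ at all. This holds for the sampled value and for the decisions actually implemented, with no restriction on the demand process (Theorem 4.2). We then determine the required $B$ up to an absolute constant factor (Theorems 4.5 and 4.6). Theorem 4.3 treats holding costs directly, and Section 5 extends the results on the sampled value to capacity planning. All guarantees are in expectation, and the sampled tree still has $B^{T-1}$ leaves.

The proofs use two known ideas. One is to follow each unit of product separately. On a sampled tree this gives the optimal stopping estimator of Broadie and Glasserman [2]. The other is to sum variances along the horizon before taking square roots, as in [1].

## 2 Stochastic Programming Formulation

The true process is a finite tree $\mathcal T$ with root $1$ and all leaves in stage $T\ge2$. None of our bounds depends on its size. As in [4], node $n$ has probability $q_n>0$, stage $t_n$, parent $a(n)$, root path $\mathcal P(n)$ and subtree $\mathcal T(n)$. Its data are $\alpha_n>0$ and $\beta_n,\delta_n\ge0$, and $d_n=\sum_{m\in\mathcal P(n)}\delta_m$. For a function $f$ on the nodes, write
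$$\bar f_n=\sum_{m:\,a(m)=n}(q_m/q_n)f_m,$$
which is zero at a leaf. In terms of cumulative production $y_n$, with $y_{a(1)}=0$, problem (1) is

$$v^*=\min\Big\{\sum_nq_n\big(\alpha_n(y_n-y_{a(n)})+\beta_n(y_n-d_n)\big):\ y_n\ge\max\{y_{a(n)},d_n\}\ \ \forall n\Big\}.\tag{2}$$

The case $\beta=0$ is the formulation on which the algorithms of [4] work:

$$\min\Big\{\sum_nq_n\alpha_nx_n:\ \sum_{m\in\mathcal P(n)}x_m\ge d_n,\ x_n\ge0\ \ \forall n\Big\}.\tag{3}$$

If holding costs depend only on the stage, adding $\sum_{t\ge t_n}\beta_t$ to $\alpha_n$ turns (2) into (3) and shifts the objective by a constant. Additive bounds for (3) then apply to (2), whereas relative bounds refer to the shifted objective.

A *sampled tree* $\mathcal S(n)$ has a copy of $n$ as its root. Each of its nodes before stage $T$ receives $B$ children, drawn independently from the true conditional distribution and given conditional probability $1/B$ each. Every copy retains the data $(\alpha,\beta,d)$ of its original.

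## 3 Algorithms

We study two standard procedures, one giving a lower bound on $v^*$ and one giving a feasible policy.

### The Sampling Algorithm

This algorithm draws $\mathcal S(1)$ and solves (2) on it. Let $w$ be the expected optimal value. A true optimal plan is feasible on $\mathcal S(1)$, where its expected cost is $v^*$. Hence $w\le v^*$.

To describe the solution, fix a *level* $s>0$ of cumulative production. On any scenario tree, set $H_n=0$ and $V_n=\alpha_n$ if $d_n\ge s$. If $d_n<s$, set

$$H_n=\beta_n+\bar H_n,\qquad C_n=\bar V_n,\qquad V_n=\min\{\alpha_n+H_n,\ C_n\},\qquad A_n=C_n-H_n.\tag{4}$$

Thus $H_n$ is the cost of holding unit $s$ until it is used, and $C_n$ is the cost of postponing its production.

**Lemma 3.1** *The set of levels $s$ with $s\le d_n$ or $A_n(s)>\alpha_n$ is an interval $(0,b_n]$, possibly empty. The plan $y_n=\max\{y_{a(n)},b_n\}$ is optimal for (2), with value $\int_0^\infty V_1(s)\,ds$.*

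*Proof.* For feasible $y$, the set $\{n:y_n\ge s\}$ is closed under taking descendants and contains all nodes with $d_n\ge s$. Charge $\alpha_n$ on entering this set, and $\beta_n$ at each of its nodes with $d_n<s$. The objective of (2) is the integral over $s$ of the expected charge. By backward induction the least expected charge is $V_1(s)$. It is attained by entering at the first node where $d_n\ge s$ or $A_n>\alpha_n$.

The difference $V_n-H_n$ equals $\alpha_n$ for $s\le d_n$. For $s>d_n$ it equals $\min\{\alpha_n,A_n\}$, where $A_n=\bar V_n-\bar H_n-\beta_n$. By induction, $V_n-H_n$ and $A_n$ are nonincreasing and left-continuous in $s$. Also $A_n\le0$ for large $s$. This proves the first claim, and the stated plan attains the least charge at every level. $\square$

### The Rolling Algorithm

The second procedure implements only the root decision of each sampled tree.

**Algorithm 1** The Rolling Algorithm

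1. Set $y=0$.
2. For $t=1,\dots,T$:
   - observe the current node $n$ of $\mathcal T$;
   - draw a fresh tree $\mathcal S(n)$ and compute the level $b$ of Lemma 3.1 at its root;
   - produce $\max\{0,b-y\}$ and set $y=\max\{y,b\}$.

Let $u$ be its expected true cost. It is a feasible randomized policy, so
$$w\le v^*\le u.$$
We call $u-w$ the *gap* and $(u-w)/u$ the *relative gap*.

For example, take $T=B=2$, $\beta=0$, unit costs $1$ and $3$ in the two stages, and one unit of demand in stage 2 with probability $1/2$. At the root, $A$ equals $0$, $3/2$ or $3$ with probabilities $1/4$, $1/2$, $1/4$. Hence $w=3/4$, $v^*=1$ and $u=9/8$.

## 4 Validity and complexity

### Proof of Validity

Fix a level $s$. For $n\in\mathcal T$, the symbols $V_n,C_n,H_n,A_n$ now denote the *random* values at the root of $\mathcal S(n)$. Put $w_n=\mathbb EV_n$, and define
$$p_n=\Pr(A_n>\alpha_n),\qquad e_n=\operatorname{Cov}\big(A_n,\mathbf 1\{A_n>\alpha_n\}\big)\ge0$$
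if $d_n<s$. Otherwise put $p_n=1$ and $e_n=0$.

Let $r_n$ be the probability that Algorithm 1 arrives at $n$ with $y<s$. Since each tree is fresh, $r_1=1$ and $r_m=r_n(1-p_n)q_m/q_n$ when $a(m)=n$. Consequently, for every function $f$ and stage $t$,

$$\sum_{n:\,t_n\ge t}r_n\big(f_n-(1-p_n)\bar f_n\big)=\sum_{n:\,t_n=t}r_nf_n.\tag{5}$$

By linearity, $\mathbb EH_n$ is the true expected holding cost of unit $s$ from $n$ onward. Therefore $u=\int u(s)\,ds$ and $w=\int w(s)\,ds$, where
$$u(s)=\sum_nr_np_n(\alpha_n+\mathbb EH_n),\qquad w(s)=w_1.$$

**Lemma 4.1** *For every level, $u(s)-w(s)=\sum_nr_ne_n$.*

*Proof.* If $d_n<s$, then $V_n=C_n-(A_n-\alpha_n)\mathbf 1\{A_n>\alpha_n\}$. We have $\mathbb EC_n=\bar w_n$ and $\mathbb EA_n=\bar w_n-\mathbb EH_n$. Taking expectations gives
$$w_n-(1-p_n)\bar w_n=p_n(\alpha_n+\mathbb EH_n)-e_n.\tag{6}$$
This also holds if $d_n\ge s$. Apply (5) with $t=1$. $\square$

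We also use the fact that the average $A$ of $B$ independent copies of a variable $X$ satisfies
$$\mathbb EA^2=\mathbb EX^2-(B-1)\operatorname{Var}A.\tag{7}$$
Thus sampling noise at a node uses up part of a second moment, and all stages draw on the same supply.

**Theorem 4.2** *In formulation (3), let $B\ge2$, and let $x_t$ be the production of Algorithm 1 in period $t$. Then*
$$(u-w)^2\le\frac1{B-1}\ \mathbb E\Big[\sum_tx_t\Big]\ \mathbb E\Big[\sum_t\alpha_t^2x_t\Big].\tag{8}$$
*In particular, if $\alpha_{\max}\le\rho\,\alpha_{\min}$, then for every $T$ and every demand process,*
$$u-w\le\frac{\rho+1}{2\sqrt{\rho(B-1)}}\,u\le\sqrt{\frac{\rho}{B-1}}\,u.\tag{9}$$

*Proof.* Fix $s$ and let $f_n=\mathbb EV_n^2$. Put $\sigma_n^2=\operatorname{Var}A_n$ if $d_n<s$, and $\sigma_n=0$ otherwise. If $d_n<s$, then $0\le V_n=\min\{\alpha_n,A_n\}$, so $f_n$ is at most both $\alpha_n^2$ and $\mathbb EA_n^2$. Weighting these two bounds and using (7),
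$$f_n\le p_n\alpha_n^2+(1-p_n)\big(\bar f_n-(B-1)\sigma_n^2\big).$$
The same inequality holds if $d_n\ge s$. By (5) and $f_1\ge0$,
$$(B-1)\sum_nr_n(1-p_n)\sigma_n^2\le\sum_nr_np_n\alpha_n^2.$$
Now $e_n\le\sqrt{p_n(1-p_n)}\,\sigma_n$. Lemma 4.1 and the Cauchy–Schwarz inequality over $(n,s)$ give
$$(u-w)^2\le\Big(\int\sum_nr_np_n\,ds\Big)\cdot\frac1{B-1}\Big(\int\sum_nr_np_n\alpha_n^2\,ds\Big).$$
Since $r_np_n$ is the probability that unit $s$ is produced at $n$, these integrals are the two expectations in (8). Call them $M_0$ and $M_2$.

Every unit cost satisfies $(\alpha_t-\alpha_{\min})(\rho\alpha_{\min}-\alpha_t)\ge0$. Multiplying by $x_t$, summing and taking expectations,
$$(\rho+1)\alpha_{\min}u\ge M_2+\rho\alpha_{\min}^2M_0\ge2\alpha_{\min}\sqrt{\rho M_0M_2}.$$
This gives (9). $\square$

For $\rho=2$, three branches give $u\le4v^*$ for every horizon. One branch gives no such guarantee. Let $\alpha_t=1+t/T$, and let one unit be demanded in stage $T$ with probability $p$, with no earlier information. For $B=1$, Algorithm 1 produces as soon as a sampled path shows the demand. So $u\ge1-(1-p)^{T-1}$ while $v^*\le2p$, and the ratio of these bounds tends to $(T-1)/2$ as $p\to0$.

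With undiscounted holding costs, passing from (2) to (3) can make $\rho$ grow with $T$. The next result avoids that step.

**Theorem 4.3** *In formulation (2), let $B\ge2$ and let $D$ be the expected total demand. Suppose that Algorithm 1 never ends a period with more than $I_{\max}$ units. Suppose also that, from any node $n$, the cost of holding one unit until cumulative demand reaches $d_n+I_{\max}$, or the horizon ends, has conditional second moment at most $h^2$. Then*
$$u-w\le\frac{(\alpha_{\max}+h)(D+I_{\max})}{\sqrt{B-1}}.$$

*Proof.* Fix $s$. Let $\mathcal N=\{n:s-I_{\max}\le d_n<s\}$, and let $\theta(s)$ be the probability that total demand is at least $s-I_{\max}$. The stock bound implies that $r_ne_n=0$ outside $\mathcal N$ and that $\sum_nr_np_n\le\theta(s)$. Each scenario meets $\mathcal N$ in consecutive nodes, and the probability of meeting it is at most $\theta(s)$.

On $\mathcal N$ we have $0\le V_n\le C_n$. For $f_n=\mathbb EV_n^2$, equation (7) gives $(B-1)\operatorname{Var}C_n\le\bar f_n-f_n$. Multiply by $q_n$ and sum over $\mathcal N$. The sum telescopes, and $f\le\alpha_{\max}^2$ at the first node after $\mathcal N$. Hence
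$$(B-1)\sum_{n\in\mathcal N}q_n\operatorname{Var}C_n\le\alpha_{\max}^2\theta(s).$$

Next let $G_n$ be the sum of $\beta$ over the proper ancestors of $n$ in $\mathcal N$, and put $g_n=\mathbb E(G_n+H_n)^2$. At a non-leaf node of $\mathcal N$, equation (7) gives $(B-1)\operatorname{Var}H_n=\bar g_n-g_n$. At a leaf, $\operatorname{Var}H_n=0$. At a leaf in $\mathcal N$, or at the first node after $\mathcal N$, the quantity $G_n+H_n$ is the total holding cost accrued in $\mathcal N$. Telescoping again,
$$(B-1)\sum_{n\in\mathcal N}q_n\operatorname{Var}H_n\le h^2\theta(s).$$

Finally, $e_n\le\sqrt{p_n}\big(\sqrt{\operatorname{Var}C_n}+\sqrt{\operatorname{Var}H_n}\big)$ and $r_n\le q_n$. By Lemma 4.1 and Cauchy–Schwarz, $u(s)-w(s)\le(\alpha_{\max}+h)\theta(s)/\sqrt{B-1}$. Since $\int\theta(s)\,ds=D+I_{\max}$, the result follows. $\square$

If $\beta_{\min}>0$, the stock bound holds automatically with $I_{\max}=j\delta_{\max}$, where $j=\lceil\alpha_{\max}/\beta_{\min}\rceil$. Indeed, a level $s>d_n+I_{\max}$ cannot be demanded within $j$ stages. Either the horizon ends by then and $C_n=0$, or $H_n\ge\alpha_{\max}\ge C_n$. In both cases $A_n\le0$. Moreover, $h$ can be chosen independently of $T$ if holding costs are bounded and the next demand always exceeds a fixed positive amount with conditional probability bounded away from zero.

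### Complexity

We now determine the worst-case number of branches for (3). Let $\lambda\ge2$ and $2\lambda\le\rho\le\infty$. Call the unit costs *$(\lambda,\rho)$-bounded* if $\alpha_n\le\lambda\alpha_{a(n)}$ for all $n\ne1$ and $\alpha_{\max}\le\rho\alpha_{\min}$. Define
$$K=\min\Big\{T-1,\ \Big\lfloor\frac{\ln\rho}{\ln(2\lambda)}\Big\rfloor\Big\}\ge1.$$
If $K<T-1$, then $1+\rho\le1+(2\lambda)^{2K}\le(1+\lambda)^{4K}$, so
$$\ln(1+\rho)\le4K\ln(1+\lambda).\tag{10}$$

In place of the second moment we use the increasing convex function
$$\psi(x)=(x+\alpha_{\min})\ln(1+x/\alpha_{\min})-x,\qquad x\ge0.$$
It satisfies $\psi(0)=0$ and $\psi''(x)=1/(x+\alpha_{\min})$, and $\psi'\le\ln(1+\rho)$ on $[0,\alpha_{\max}]$.

**Lemma 4.4** *Let $\alpha\ge\alpha_{\min}$, let $X\in[0,\lambda\alpha]$ have mean $\mu\le2\alpha$, and let $A$ be the average of independent copies $X_1,\dots,X_B$. Suppose that $0<\eta\le1$ and $L=\eta^2B/(8\lambda)\ge1$. Then $\omega=\operatorname{Var}X/(\lambda\alpha)$ satisfies $\omega\le\mu$ and*
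$$\mathbb E\big[(A-\mu)\mathbf 1\{A-\mu>\eta\alpha\}\big]\le\eta e^{-L/2}\omega,\tag{11}$$
$$\omega\le\frac{24}{\ln(1+\lambda)}\big(\mathbb E\psi(X)-\mathbb E\psi(A)\big).\tag{12}$$

*Proof.* The bound $\omega\le\mu$ follows from $X^2\le\lambda\alpha X$.

Let $\kappa=2L/(\eta\alpha)$ and $\varphi(x)=e^x-1-x\ge0$. We have $\kappa(X-\mu)/B\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Also $\kappa^2\operatorname{Var}X/B=L\omega/(2\alpha)\le L$. Hence
$$\mathbb E\varphi(\kappa(A-\mu))\le e^{L\omega/(2\alpha)}-1\le\frac{L\omega}{2\alpha}e^L.$$
The ratio $\varphi(x)/x$ increases for $x>0$, and $\varphi(2L)\ge e^{2L}/2$. So $x\le4Le^{-2L}\varphi(x)$ for $x>2L$. The left side of (11) is therefore at most
$$\frac{4Le^{-2L}}{\kappa}\cdot\frac{L\omega}{2\alpha}e^L=\eta Le^{-L}\omega\le\eta e^{-L/2}\omega.$$

For (12), let
$$F(x,y)=\psi(x)-\psi(y)-\psi'(y)(x-y)=(x+\alpha_{\min})\ln\frac{x+\alpha_{\min}}{y+\alpha_{\min}}-(x-y),$$
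which is convex in $y$. Put $Y=\mathbb E[A\mid X_1]=\mu+(X_1-\mu)/B$, and note that $0\le Y\le3\alpha$. Since $\mathbb E[X_1\mid A]=A$, Jensen's inequality gives
$$\mathbb E\psi(X)-\mathbb E\psi(A)=\mathbb EF(X_1,A)\ge\mathbb EF(X_1,Y).$$
For $0\le x\le\lambda\alpha$ and $0\le y\le3\alpha$, Taylor's formula gives
$$F(x,y)=(x-y)^2\int_0^1\frac{(1-\tau)\,d\tau}{\alpha_{\min}+y+\tau(x-y)}\ge\frac{(x-y)^2}2\int_0^{1/2}\frac{d\tau}{4\alpha+\tau\lambda\alpha}=\frac{(x-y)^2\ln(1+\lambda/8)}{2\lambda\alpha}.$$
Finally, $\mathbb E(X_1-Y)^2=(1-1/B)^2\operatorname{Var}X\ge\frac23\operatorname{Var}X$ because $B\ge8$, and $8\ln(1+\lambda/8)\ge\ln(1+\lambda)$. $\square$

**Theorem 4.5** *In formulation (3) with $(\lambda,\rho)$-bounded costs, let $0<\varepsilon\le1$. If $B\ge64\lambda\varepsilon^{-2}\ln(100K)$, then $u-w\le\varepsilon u$.*

*Proof.* Take $\eta=\varepsilon/2$, so that $e^{-L/2}\le1/(100K)$. Fix $s$ and a node with $d_n<s$. Then $A_n$ is the average of $B$ independent copies of a variable $X_n\in[0,\lambda\alpha_n]$ with mean $\bar w_n$. Thus $\operatorname{Var}A_n\le\lambda\alpha_n\bar w_n/B$.

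Suppose first that $\bar w_n>2\alpha_n$. On the event $A_n\le\alpha_n$ we have $\bar w_n-A_n\ge\bar w_n/2$. Chebyshev's inequality gives $1-p_n\le2\lambda/B\le1/2$, and
$$e_n=\mathbb E\big[(\bar w_n-A_n)\mathbf 1\{A_n\le\alpha_n\}\big]\le\frac{2\operatorname{Var}A_n}{\bar w_n}\le\frac{2\lambda\alpha_n}B\le\eta p_n\alpha_n.$$

Let $\mathcal N$ be the set of nodes with $d_n<s$ and $\bar w_n\le2\alpha_n$, and put $\omega_n=\operatorname{Var}X_n/(\lambda\alpha_n)$. On $\mathcal N$, inequality (11) gives $e_n\le\eta p_n\alpha_n+\eta\omega_n/(100K)$. By Lemma 4.1,
$$u(s)-w(s)\le\eta u(s)+\frac{\eta}{100K}\sum_{n\in\mathcal N}r_n\omega_n.$$
Since $\omega_n\le2\alpha_n$, we have $\sum_{\mathcal N}r_np_n\omega_n\le2u(s)$. It therefore suffices to prove
$$\sum_{n\in\mathcal N}r_n(1-p_n)\omega_n\le96K\,u(s).\tag{13}$$

If $K=T-1$, use $\omega_n\le\bar w_n$. Stage $T$ contributes nothing. Stage $t<T$ contributes at most $\sum_{t_m=t+1}r_mw_m$, which is at most $u(s)$ by (5) and (6). This proves (13).

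If $K<T-1$, let $f_n=\mathbb E\psi(V_n)$. Put $J_n=\bar f_n-\mathbb E\psi(A_n)\ge0$ if $d_n<s$, and $J_n=0$ otherwise. As in Theorem 4.2,
$$f_n\le p_n\psi(\alpha_n)+(1-p_n)(\bar f_n-J_n).$$
By (5),
$$\sum_nr_n(1-p_n)J_n\le\sum_nr_np_n\psi(\alpha_n)\le u(s)\ln(1+\rho).$$
Now (12) and (10) give (13). In both cases $u(s)-w(s)\le2\eta u(s)$, and we integrate over $s$. $\square$

For the converse we use the reverse Chernoff bound of Klein and Young [6]. If $M$ is binomial with success probability at most $1/2$ and mean $\mu$, and if $0<\eta\le1/2$ and $\eta^2\mu\ge3$, then
$$\Pr\big(M\ge(1+\eta)\mu\big)\ge e^{-9\eta^2\mu}.\tag{14}$$

**Theorem 4.6** *There are absolute constants $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $B<c\lambda\varepsilon^{-2}\ln(2K)$, then some $T$-stage instance of (3) with $(\lambda,\rho)$-bounded costs has $w<(1-\varepsilon)v^*$. If $T\ge3$, some such instance has $u>(1+\varepsilon)v^*$.*

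*Proof.* Let $Z=\lambda$ with probability $p=1/(2\lambda-1)\le1/3$, and $Z=1/2$ otherwise. Then $\mathbb EZ=1$. Start with unit cost $1$, multiply it by an independent copy of $Z$ in each of $K$ steps, and keep it constant afterwards. The only demand is one unit in stage $K+1$. The costs are $(\lambda,\rho)$-bounded and form a martingale, so $v^*=1$.

For $s\le1$, let $R_j$ have the law of $V_n/\alpha_n$ at a node $j$ stages before the demand. Then $R_0=1$, and
$$R_{j+1}\overset{d}{=}\min\Big\{1,\ \frac1B\sum_{i=1}^BZ_iR_j^{(i)}\Big\},$$
with all variables on the right independent. Let $\gamma_j=\mathbb ER_j$ and $S=B^{-1}\sum_iZ_i$. Conditioning on the $Z_i$ and applying Jensen's inequality,
$$\gamma_j-\gamma_{j+1}\ge\mathbb E(\gamma_jS-1)^+.\tag{15}$$
Here $S=\frac12+M/(2\mu)$, where $M$ is binomial with mean $\mu=Bp$ and variance $\sigma^2\in[2\mu/3,\mu]$.

Suppose that $w=\gamma_K\ge1-\varepsilon$, where $\varepsilon\le1/50$. The fourth central moment of $M$ is at most $3\sigma^4+\sigma^2$, so Hölder's inequality gives $\mathbb E|M-\mu|\ge\sigma^2/\sqrt{3\sigma^2+1}$. By (15) with $j=0$,
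$$\varepsilon\ge\frac{\mathbb E|M-\mu|}{4\mu}\ge\frac1{6\sqrt{3\mu+1}},\qquad\text{whence}\qquad\mu\ge\frac1{120\varepsilon^2}.\tag{16}$$
Thus (14) applies with $\eta=20\varepsilon$. On its event, $\gamma_jS-1\ge(1-\varepsilon)(1+10\varepsilon)-1\ge8\varepsilon$. Summing (15) over $j<K$ gives $\varepsilon\ge8K\varepsilon e^{-3600\varepsilon^2\mu}$. Therefore
$$B\ge\lambda\mu\ge\frac{\lambda\ln(8K)}{3600\,\varepsilon^2},$$
which proves the first claim.

For the second, use the same instance with $K'=\min\{K,T-2\}\ge K/2$ steps, and let $\Delta=1-\gamma_{K'}$. By (15) and conditioning on $Z_1$,
$$\Delta\ge\mathbb E(S-1)^+\ge\mathbb E(Z-1)^+/B\ge1/(3B).$$
Prepend a root with unit cost $1-\Delta/2$. The costs remain $(\lambda,\rho)$-bounded, and $v^*=1-\Delta/2$. Algorithm 1 postpones production at this root exactly when $Y\ge\Delta/2$, where $Y$ is the average of $B$ independent copies of $1-R_{K'}$. It then pays at least $1$ in expectation.

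Since $\mathbb EY=\Delta$ and $\mathbb EY^2\le\Delta^2+\Delta/B\le4\Delta^2$, the Paley–Zygmund inequality gives $\Pr(Y\ge\Delta/2)\ge1/16$. Hence $u-v^*\ge\Delta/32$. After decreasing $c$ and $\varepsilon_0$, the first claim gives $\Delta>32\varepsilon$. $\square$

Thus, for small $\varepsilon$, the least $B$ that guarantees relative gap $\varepsilon$ on all $(\lambda,\rho)$-bounded instances of (3) is $\Theta(\lambda\varepsilon^{-2}\ln(2K))$. It grows like $\log T$ until $T$ is about $\log\rho/\log\lambda$, and its order does not change after that.

## 5 Capacity Planning

Huang and Ahmed [4] point to capacity planning as a use of (3). Consider $k$ resources, with purchases $x_n\in\mathbb R_+^k$ at positive unit costs $\alpha_n\in\mathbb R^k$:

$$v^*=\min_{x\ge0}\ \sum_nq_n\Big(\alpha_n\cdot x_n+Q_n\Big(\sum_{m\in\mathcal P(n)}x_m\Big)\Big).\tag{17}$$

Each operating cost $Q_n:\mathbb R^k_+\to[0,\infty]$ is polyhedral, convex, nonincreasing and not identically infinite. This includes multi-stage covering linear programs. Again let $w\le v^*$ be the expected optimal value on $\mathcal S(1)$.

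We scale down a true dual solution and repair it on the sampled tree, in the spirit of rounding with alterations [13]. The repair applies the greedy dual algorithm of [4] to each resource.

**Theorem 5.1** *Suppose that the costs of each resource in (17) are $(\lambda,\rho)$-bounded, and let $0<\varepsilon\le1$. If $B\ge64\lambda\varepsilon^{-2}\ln(100kK)$, then $w\ge(1-\varepsilon)v^*$.*

*Proof.* Write the argument of $Q_n$ as a variable $y_n\le\sum_{m\in\mathcal P(n)}x_m$ and dualize these constraints. Linear programming duality gives $\pi_n\in\mathbb R^k_+$ and $z_n=\min_{y\ge0}\{Q_n(y)+\pi_n\cdot y\}\ge0$ with
$$v^*=\sum_nq_nz_n,\qquad\sum_{m\in\mathcal T(n)}q_m\pi_m\le q_n\alpha_n\quad\forall n.\tag{18}$$
Copy $\pi$ and $z$ to the sampled tree, whose probabilities and subtrees we denote by $\hat q_n$ and $\hat{\mathcal T}(n)$. For $\theta_n\in[0,1]$ we have $Q_n(y)\ge\theta_n(z_n-\pi_n\cdot y)$. So the sampled optimum is at least $\sum_n\hat q_n\theta_nz_n$ whenever
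$$\sum_{m\in\hat{\mathcal T}(n)}\hat q_m\theta_m\pi_{mi}\le\hat q_n\alpha_{ni}\qquad\forall n,i.\tag{19}$$

*The repair.* Let $\eta=\varepsilon/2$. For each resource $i$, start from zero and process the nodes with $\pi_{ni}>0$ in decreasing order of $z_n/\pi_{ni}$. Give each the largest value $\theta_{ni}\le1-\eta$ that preserves (19) for resource $i$. Set $\theta_{ni}=1-\eta$ if $\pi_{ni}=0$. Then $\theta_n=\min_i\theta_{ni}$ satisfies (19), and
$$w\ge(1-\eta)v^*-\sum_i\mathbb E\Gamma_i,\qquad\Gamma_i=\sum_n\hat q_nz_n(1-\eta-\theta_{ni}).$$
It remains to show that $\mathbb E\Gamma_i\le\eta v^*/k$.

*The loss for one resource.* Fix $i$ and $s>0$, and let $\ell_n=(1-\eta)\pi_{ni}\mathbf 1\{z_n\ge s\pi_{ni}\}$. On a sampled tree define $U_n=\min\{\alpha_{ni},\ell_n+A_n\}$, where $A_n$ is now the average of $U$ over the children of $n$, and is zero at a leaf.

Once all nodes with $z_n/\pi_{ni}\ge s$ are processed, each of them has value $1-\eta$ or lies in a subtree whose constraint is tight. The total load $\sum\hat q_n\theta_{ni}\pi_{ni}$ assigned so far is therefore the sum of $\hat q_n\alpha_{ni}$ over the highest tight nodes, plus the sum of $\hat q_n\ell_n$ outside their subtrees. Unfolding the recursion shows that this is at least $U_1$. Consequently,
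$$\Gamma_i\le\int_0^\infty\Big(\sum_n\hat q_n\ell_n-U_1\Big)ds.$$

For $n\in\mathcal T$, let $U_n$ and $A_n$ again denote root values in $\mathcal S(n)$, and put $\Lambda(s)=\sum_{n\in\mathcal T}q_n\ell_n$. Since $U_n=\ell_n+A_n-(\ell_n+A_n-\alpha_{ni})^+$, the expectation of the integrand is
$$\Lambda(s)-\mathbb EU_1=\sum_nq_n\mathbb E(\ell_n+A_n-\alpha_{ni})^+.$$
By induction and (18),
$$\ell_n+\mathbb EA_n\le\sum_{m\in\mathcal T(n)}(q_m/q_n)\ell_m\le(1-\eta)\alpha_{ni}.$$
So Lemma 4.4 applies at every node, with $X$ the value of $U$ at a random child. By (11), the expectation of the integrand is at most $\eta\sum_nq_n\omega_n/(100kK)$.

We claim that $\sum_nq_n\omega_n\le96K\Lambda(s)$. If $K=T-1$, this holds because $\omega_n\le\mathbb EA_n$, so each stage before $T$ contributes at most $\Lambda(s)$. Otherwise define $\psi$ from the costs of resource $i$, and note that $\psi(U_n)\le\psi(A_n)+\ell_n\ln(1+\rho)$. With $f_n=\mathbb E\psi(U_n)$, telescoping gives
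$$\sum_nq_n\big(\bar f_n-\mathbb E\psi(A_n)\big)\le\Lambda(s)\ln(1+\rho),$$
and the claim follows from (12) and (10). Since $\int\Lambda(s)\,ds\le\sum_nq_nz_n=v^*$, we obtain $\mathbb E\Gamma_i\le\eta v^*/k$. $\square$

**Theorem 5.2** *Let $0<\varepsilon\le1/50$. If $w\ge(1-\varepsilon)v^*$ for all $T$-stage, $k$-resource instances of (17) with $(\lambda,\rho)$-bounded costs, then $B\ge c\lambda\varepsilon^{-2}\ln(2kK)$ for an absolute constant $c>0$.*

*Proof.* Problem (17) contains (3). The proof of Theorem 4.6 therefore gives $B\ge\lambda\ln(8K)/(3600\varepsilon^2)$, and (16) gives $\nu:=2B/\lambda\ge1/(40\varepsilon^2)$. It suffices to show that $\ln(k-1)<8750\,\varepsilon^2B/\lambda$ for $k\ge2$.

Let every resource cost $1$ in stage 1 and $\lambda$ afterwards. With probability $2/\lambda$, stage 2 has operating cost $\lambda(1-\sum_i\xi_iy_i)^+$, where the $\xi_i$ are independent fair bits. All other operating costs vanish. Purchases after stage 1 bring no gain. Buying $y$ in stage 1 leads to expected cost at least $\sum_iy_i+2(1-\sum_iy_i/2)=2$, with equality at $y=0$. So $v^*=2$.

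Let $M$ count the sampled children of the root that have this operating cost, so that $\mathbb EM=\nu$. Let $N_i$ count those with $\xi_i=0$. Buying one unit of the best resource shows that $w\le1+(2/\nu)\mathbb E\min_iN_i$. Given $M$, the $N_i$ are independent binomials with mean $M/2$.

By Chebyshev's inequality, $\nu/2\le M\le3\nu/2$ with probability at least $1/2$. For such $M$, symmetry and (14) with $\eta=25\varepsilon$ give $\Pr(N_i\le(1-\eta)M/2\mid M)\ge e^{-7\eta^2\nu}$. Suppose that $k-1\ge e^{7\eta^2\nu}$. Then some $i\ge2$ satisfies this inequality with conditional probability at least $1/2$. Applying Jensen's inequality to $N_1$,
$$\mathbb E\min_iN_i\le\mathbb E\min\Big\{\frac M2,\ \min_{i\ge2}N_i\Big\}\le\frac\nu2-\frac{\eta\nu}{16}.$$
Hence $w\le2-\eta/8<(1-\varepsilon)v^*$, a contradiction. So $\ln(k-1)<7\eta^2\nu=8750\,\varepsilon^2B/\lambda$. $\square$

These two theorems concern only the sampled value. We have not proved a corresponding guarantee for the rolling policy in (17).
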